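\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Simpler Equilibrium Analysis of a Non-Linear Blockchain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a non-linear blockchain, miners append blocks in parallel, and throughput is lost when
they select the same transaction. Chen, Xu, Gao, Sunny, Kasichainula and Shi bounded this
loss. If each of $m$ miners selects one of $n$ transactions whose rewards differ by a factor
of at most $\Delta$, then every mixed Nash equilibrium yields $\Omega(\min\{m/\Delta,n\})$
blocks, except with probability $e^{-\Omega(\min\{m,n\})}$. We prove this theorem in about a
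page, for arbitrary computational powers and with explicit constants independent of $\Delta$.
We also give a short proof of their $O(s\log s)$ bound on finality-duration, in their model
where $s$ non-conflicting blocks are appended per round and each refers to two uniformly
random leaves.
\end{abstract}

\section{Introduction}\label{sec:intro}

A blockchain is maintained by participants who act in their own interest, so a guarantee on
its performance should hold in every equilibrium. This matters in particular for throughput.
Systems such as IOTA~\cite{tangle} replace the chain by a directed acyclic graph (DAG), so
that many blocks can be appended at once. Two things can then go wrong. Miners may crowd onto
the best-paying transactions, so that few different blocks are produced. The DAG may also
grow in directions that are slow to merge, so that a block waits long before everyone has
verified it.

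Chen et al.~\cite{chen} studied these questions. By a short count they showed that
scalability, constant finality-duration and verification by a constant fraction of the nodes
are incompatible. They then constructed a system that trades scalability against
finality-duration. The central result about this system, and the one that takes up most of
their proofs, is a lower bound on throughput in an arbitrary Nash
equilibrium~\cite[Theorem~2]{chen}. It is complemented by a bound on the time until full
verification~\cite[Theorem~4]{chen}.

Their proof of the throughput bound has two stages. Call the expected number of miners who
select a transaction its \emph{load}. The first stage shows that either all loads are at least
$1/2$ or all are $O(\Delta)$. It singles out the weakest miner on a crowded transaction and
estimates the loss and the gain from a deviation, using a Chernoff bound and a series of
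conditional expectations. The second stage treats the two alternatives by separate union
bounds over sets of transactions. Both use Stirling's estimate, and one also uses an extremal
inequality for symmetric power sums.

\para{Our contributions.}
Our main contribution is a simpler proof of the throughput bound at full strength
(Theorem~\ref{thm:main}). We keep the alternative on loads from~\cite{chen} and replace both
stages.
\begin{enumerate}
\item[(i)] We add up the best-response inequalities of \emph{all} miners on a transaction.
As a transaction has at most one winner, no individual share has to be estimated, and the
computational powers never enter the proof (Lemma~\ref{lem:load}).
\item[(ii)] We bound an exponential moment of the number of blocks by computing one
probability in two ways (Lemma~\ref{lem:moment}). This single inequality covers both
alternatives, with no enumeration of sets.
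\end{enumerate}

We also reprove the $O(s\log s)$ bound on finality-duration (Theorem~\ref{thm:final}) in the
round model of~\cite{chen}, where exactly $s$ non-conflicting blocks are appended per round
and each refers to a uniformly random pair of leaves. The proof shows that the
\emph{fraction} of leaves not descending from a given block contracts in expectation. For
completeness we include the impossibility result, for nodes of bounded verification speed.
Its proof was already a short count, and we claim nothing new there. None of our proofs uses a
result of~\cite{chen} or of any other cited work.

\section{Related Work}\label{sec:related}

\para{Transaction selection.}
Lewenberg, Sompolinsky and Zohar~\cite{inclusive} studied symmetric equilibria of transaction
selection in block DAGs. M\"uller and Reiffers-Masson~\cite{muller} recently computed and
compared such equilibria under two fee rules. The game of~\cite{chen} allows unequal miners
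and asymmetric equilibria. In terms of expected payoffs it is a project game in the sense of
Bil\`o, Gourv\`es and Monnot~\cite{project}.

Summing best-response inequalities and comparing the sum with the total payout is the idea
behind Vetta's analysis of valid utility games~\cite{vetta}. \"Oz et al.~\cite{oz} apply it to
block building, and Lemma~\ref{lem:load} applies it to one transaction at a time. In its usual
form the argument bounds an expectation. A Chernoff bound for falling below half of that
expectation would give an exponent of order $\min\{m/\Delta,n\}$, whereas the theorem
of~\cite{chen} has $\min\{m,n\}$. We know of no earlier proof of that theorem other than the
original one.

\para{Occupancy bounds.}
The product bound in Lemma~\ref{lem:moment} is an instance of the negative dependence of empty
bins, for which see Dubhashi and Ranjan~\cite{dubhashi}. We derive it directly by random
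marking, the classical device known as van Dantzig's method of collective marks.

\para{Growth of the DAG.}
Popov~\cite{tangle} gave a heuristic analysis of the number of leaves that descend from a
given block, and Chen et al.\ follow the same quantity. In related models with delays,
M\"uller et al.~\cite{tips} study the stability of the number of leaves, and Feng, King and
Duffy~\cite{feng} prove that the limiting DAG is one-ended. Our bound on the number of leaves
is a standard exponential drift argument in the style of Hajek~\cite{hajek}.

\section{The Abstract Model}\label{sec:model}

We recall the three properties considered in~\cite{chen}, for a system with $m$ nodes.

\begin{defn}[Partial verification]
For $\alpha\in(0,1]$, the system has $\alpha$-partial verification if no block is finalized
until at least $\alpha m$ nodes have verified it. The case $\alpha=1$ is called full
verification.
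\end{defn}

\begin{defn}[Scalability]
Let $n_b$ be the number of blocks appended in one unit of time. The system is scalable if
$n_b\to\infty$ as $m\to\infty$.
\end{defn}

\begin{defn}[Finality-duration]
The finality-duration is the time from the appending of a block until it has received the
required verifications. It is low if it is bounded independently of $m$.
\end{defn}

\section{Impossibility Result}\label{sec:imp}

\begin{theorem}[{\cite[Theorem~1]{chen}}]\label{thm:imp}
Suppose that a verification occupies a node for time at least $\tau>0$, where $\tau$ is
independent of $m$. Then for no constant $\alpha\in(0,1]$ can a system have scalability, low
finality-duration and $\alpha$-partial verification together.
\end{theorem}

\begin{proof}
Let $c$ bound the finality-duration. The blocks appended in one unit of time need at least
$\alpha m n_b$ verifications in an interval of length $1+c$, in which the nodes can perform at
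most $m(1+c)/\tau$. Hence $n_b\le(1+c)/(\alpha\tau)$ for every $m$.
\end{proof}

\section{Trading Scalability against Finality-duration}\label{sec:tradeoff}

\subsection{The Non-linear Blockchain Construction}

We describe the features of the system of~\cite{chen} that the analysis uses. A block holds
one transaction and refers to two earlier blocks, its \emph{parents}. If a chain of references
leads from a block $C$ to another block $B$, then $C$ is a \emph{descendant} of $B$ and $B$ is
an \emph{ancestor} of $C$. Their \emph{distance} is the length of a shortest such chain. A
\emph{leaf} is a block without descendants. A miner who builds a block verifies its ancestors
up to distance $\ell$, where $\ell$ is a system parameter.

The pool holds $n$ transactions with positive rewards $p_1,\dots,p_n$. A second parameter
$\Delta\ge1$ limits their spread: $p_j\le\Delta p_k$ for all $j,k$. The $m$ miners have
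positive computational powers $u_1,\dots,u_m$, and they simultaneously select one transaction
each. If a nonempty set $S$ of miners selects transaction $j$, then exactly one of them wins,
miner $i\in S$ with probability $u_i/\sum_{h\in S}u_h$. The winner appends the block and
receives $p_j$. Each miner maximizes its expected reward.

\subsection{Analysis of Scalability and Finality-duration}

\subsubsection{Scalability}

Let $N$ be the number of blocks mined, that is, the number of different transactions selected.
Our main task is to prove the following theorem, which is~\cite[Theorem~2]{chen} with explicit
constants.

\begin{theorem}\label{thm:main}
In every mixed Nash equilibrium,
\[
\Pr\left(N\le\min\left\{\frac{m}{8\Delta},\frac{n}{16}\right\}\right)
\le\max\left\{e^{-m/4},e^{-n/8}\right\}.
\]
\end{theorem}

The miners select independently. Let $\pi_{ij}$ be the probability that miner $i$ selects
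transaction $j$, and let $\lambda_j=\sum_i\pi_{ij}$ be the load of $j$. Note that
$\sum_j\lambda_j=m$.

\begin{lemma}\label{lem:load}
In a Nash equilibrium, $\lambda_j(1-\lambda_k)\le\Delta$ for all transactions $j,k$.
\end{lemma}

\begin{proof}
Let $w_{ij}$ be the probability that miner $i$ wins if it selects $j$ while the others follow
their strategies. A miner without competitors wins, so $w_{ik}\ge1-\lambda_k$ by the union
bound. If $\pi_{ij}>0$, then $j$ is a best response for $i$. Thus $p_jw_{ij}\ge p_kw_{ik}$,
and so $\Delta w_{ij}\ge w_{ik}\ge1-\lambda_k$. Multiplying by $\pi_{ij}$ and summing over $i$
gives
\[
\lambda_j(1-\lambda_k)\le\Delta\sum_i\pi_{ij}w_{ij}
=\Delta\Pr(\text{some miner wins }j)\le\Delta.\qedhere
\]
\end{proof}

The second lemma uses only the independence of the selections.

\begin{lemma}\label{lem:moment}
For every $\theta\ge2$, we have
$\EE[e^{-\theta N}]\le\exp\bigl(-\frac12\sum_j\min\{\lambda_j,\theta\}\bigr)$.
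\end{lemma}

\begin{proof}
Mark each transaction with probability $1-e^{-\theta}$, independently of everything else, and
let $\xi_j$ be the indicator that $j$ is marked. Consider the event that no miner selects a
marked transaction. Given the selections, its probability is $e^{-\theta N}$. Given the marks,
it is $\prod_i(1-\sum_j\pi_{ij}\xi_j)\le\exp(-\sum_j\lambda_j\xi_j)$. Therefore
\[
\EE[e^{-\theta N}]\le\prod_j\EE[e^{-\lambda_j\xi_j}].
\]
Put $\mu_j=\min\{\lambda_j,\theta\}$. Since $y\mapsto y^{\mu_j/\theta}$ is concave and
$2\le e^{\theta/2}$, each factor satisfies
\[
\EE[e^{-\lambda_j\xi_j}]\le\EE[e^{-\mu_j\xi_j}]
\le\bigl(\EE[e^{-\theta\xi_j}]\bigr)^{\mu_j/\theta}
\le\bigl(2e^{-\theta}\bigr)^{\mu_j/\theta}\le e^{-\mu_j/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=\min\{m/(8\Delta),n/16\}$. By Markov's inequality and Lemma~\ref{lem:moment}, for every
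$\theta\ge2$,
\[
\Pr(N\le K)\le\exp\Bigl(\theta K-\tfrac12\sum_j\min\{\lambda_j,\theta\}\Bigr).
\]
If every load is at least $1/2$, take $\theta=2$; the exponent is at most $n/8-n/4=-n/8$.
Otherwise every load is at most $2\Delta$, by Lemma~\ref{lem:load}. Then take
$\theta=2\Delta$; the exponent is at most $m/4-m/2=-m/4$.
\end{proof}

\para{Remark.}
The proof compares rewards only for one miner at a time. It therefore also covers the
extension mentioned in~\cite{chen} in which the winner's profit depends on the miner, provided
each miner's profits are positive and within a factor $\Delta$ of one another. It also works
for any rule that draws one winner from the set of miners on each selected transaction.

\subsubsection{Finality-duration}

We use the round model of~\cite[Section~5.2.2]{chen}, with its assumptions spelled out.
Exactly $s\ge2$ blocks are appended in each round, and no blocks conflict. (In~\cite{chen},
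$s$ is taken to be the throughput guaranteed by Theorem~\ref{thm:main}.) The blocks of round
$1$ refer to the genesis block. In each later round, every new block independently refers to a
uniformly random pair of distinct leaves, chosen among those present at the start of the
round. In every round each miner builds a block on current leaves and performs its
verifications, whether or not it wins. No extra time is charged for these verifications.

Let $L_h$ be the number of leaves after round $h$. Then $L_1=s$ and $s\le L_{h+1}\le L_h+s$.
We first show that in any given round there are probably $O(s)$ leaves.

\begin{lemma}\label{lem:leaves}
For every $h\ge1$, we have $\Pr(L_h>10s)\le3\cdot2^{-s}$.
\end{lemma}

\begin{proof}
Condition on the first $h$ rounds and reveal the $2s$ references of round $h+1$ one at a time.
If $R$ of them point to a leaf already referred to, then $L_{h+1}=L_h-s+R$. When $L_h\ge8s$,
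each reference is such a repeat with conditional probability at most
$(2s-2)/(L_h-1)\le1/4$. The conditional expectation of $2^{L_{h+1}}$ is then at most
\[
2^{L_h-s}(5/4)^{2s}=(25/32)^s\,2^{L_h}\le\tfrac23\,2^{L_h}.
\]
When $L_h<8s$, we have $L_{h+1}\le9s$. Hence
$\EE[2^{L_{h+1}}]\le\frac23\EE[2^{L_h}]+2^{9s}$. By induction
$\EE[2^{L_h}]\le3\cdot2^{9s}$, and Markov's inequality gives the claim.
\end{proof}

Now fix a block $B$ appended in round $t$. Call a block \emph{bad} if it is neither $B$ nor a
descendant of $B$. For $h\ge t$, let $x_h$ be the fraction of the leaves after round $h$ that
are bad. Either $B$ or one of its descendants is a leaf, so $x_h\le1-1/L_h$.

\begin{lemma}\label{lem:contract}
For $h\ge t$, the expectation of $x_{h+1}$, given the first $h$ rounds and $L_{h+1}$, is at
most
\[
x_h\left(1-\frac{s}{L_hL_{h+1}}\right).
\]
\end{lemma}

\begin{proof}
Generate round $h+1$ in two steps. First the new blocks choose their pairs among $L_h$
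numbered slots, which determines $L_{h+1}$. Then the leaves are placed in the slots by an
independent uniformly random bijection. This gives the correct distribution. Condition on the
first step. Each of the $L_{h+1}-s$ unchosen slots receives a bad leaf with probability $x_h$.
Each of the $s$ new blocks is bad exactly when both its parents are, which has probability
\[
x_h\cdot\frac{x_hL_h-1}{L_h-1}\le x_h^2\le x_h\left(1-\frac1{L_h}\right).
\]
Add these $L_{h+1}$ probabilities and divide by $L_{h+1}$.
\end{proof}

The two lemmas give the bound on finality-duration.

\begin{theorem}\label{thm:final}
In the round model above, let $T=\lceil300\,s\ln s\rceil$ and $\ell\ge T+1$, and fix a round
$t\ge1$. With probability at least
\[
1-10/s-3(T+1)2^{-s}=1-O(1/s),
\]
every block appended in round $t$ is an ancestor of all blocks built after round $t+T$, and is
verified by all miners by the end of round $t+T+1$.
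\end{theorem}

\begin{proof}
Let $G_h$ be the event that $L_t,\dots,L_h\le10s$, and write $G=G_{t+T}$. By
Lemma~\ref{lem:leaves}, $G$ fails with probability at most $3(T+1)2^{-s}$. For a block $B$ of
round $t$, Lemma~\ref{lem:contract} gives
\[
\EE[x_{h+1}\one_{G_{h+1}}]\le\Bigl(1-\frac1{100s}\Bigr)\EE[x_h\one_{G_h}],
\qquad\text{so}\qquad
\EE[x_{t+T}\one_G]\le e^{-T/(100s)}\le s^{-3}.
\]
On $G$, a nonzero $x_{t+T}$ is at least $1/(10s)$. Thus
$\Pr(G\text{ and }x_{t+T}>0)\le10/s^2$. By a union bound over the $s$ choices of $B$, with the
stated probability $x_{t+T}=0$ for all of them. In that case every block built later descends
from each such $B$. Every reference goes back at least one round, so the block that a miner
builds in round $t+T+1$ is within distance $T+1\le\ell$ of $B$. That miner therefore verifies
$B$.
\end{proof}

For $s>1/\epsilon^3$ the failure probability is $O(\epsilon^3)$, which implies the bound
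$O(\epsilon)$ of~\cite[Theorem~4]{chen}.

\para{Remark.}
Lemma~\ref{lem:leaves} takes the place of~\cite[Theorem~3]{chen}, which asserts that with high
probability $L_h\le5s$ for all $h$ simultaneously. That assertion cannot hold over an infinite
horizon when $s\ge3$. A round in which all new blocks choose the same pair increases the
number of leaves by $s-2$. From any state with at most $5s$ leaves, a run of $5s$ such rounds
has probability bounded below by a positive number depending only on $s$. So $L_h$ almost
surely exceeds $5s$ at some time. As the proof above shows, a bound over $T+1$ rounds is all
that is needed.

\section{Conclusion}

The equilibrium throughput bound of Chen et al.\ follows from one summed best-response
inequality and one exponential moment. In their round model, the bound on finality-duration
follows from the contraction of the fraction of leaves that do not descend from a given block.
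The estimate $x_h\le1-1/L_h$ used in this contraction is wasteful once the block has many
descendants. Popov's heuristic~\cite{tangle} suggests a duration logarithmic in $s$, which we
do not prove here.

\begin{thebibliography}{11}

\bibitem{project}
V.~Bil\`o, L.~Gourv\`es, and J.~Monnot.
\newblock Project games.
\newblock {\em Theoretical Computer Science}, 940, 2023.

\bibitem{chen}
L.~Chen, L.~Xu, Z.~Gao, A.~I. Sunny, K.~Kasichainula, and W.~Shi.
\newblock A game theoretical analysis of non-linear blockchain system.
\newblock arXiv:2001.08231, first posted 2020.

\bibitem{dubhashi}
D.~Dubhashi and D.~Ranjan.
\newblock Balls and bins: A study in negative dependence.
\newblock {\em Random Structures \& Algorithms}, 13(2):99--124, 1998.

\bibitem{feng}
J.~Feng, C.~King, and K.~R. Duffy.
\newblock Almost sure one-endedness of a random graph model of distributed ledgers.
\newblock arXiv:2309.07774, 2023.

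\bibitem{hajek}
B.~Hajek.
\newblock Hitting-time and occupation-time bounds implied by drift analysis with applications.
\newblock {\em Advances in Applied Probability}, 14(3):502--525, 1982.

\bibitem{inclusive}
Y.~Lewenberg, Y.~Sompolinsky, and A.~Zohar.
\newblock Inclusive block chain protocols.
\newblock In {\em Financial Cryptography and Data Security}, pages 528--547. Springer, 2015.

\bibitem{tips}
S.~M\"uller, I.~Amigo, A.~Reiffers-Masson, and S.~Ruano-Rinc\'on.
\newblock Stability of local tip pool sizes.
\newblock arXiv:2302.01625, 2023.

\bibitem{muller}
S.~M\"uller and A.~Reiffers-Masson.
\newblock Game-theoretic analysis of transaction selection in DAG-based distributed ledgers.
\newblock arXiv:2605.07387, 2026.

\bibitem{oz}
B.~\"Oz, F.~Wu, L.~Correia, S.~Yang, B.~Mazorra, and S.~Leonardos.
\newblock The price of decentralization in block building.
\newblock arXiv:2606.01874, 2026.

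\bibitem{tangle}
S.~Popov.
\newblock The tangle.
\newblock White paper, 2016.

\bibitem{vetta}
A.~Vetta.
\newblock Nash equilibria in competitive societies, with applications to facility location,
traffic routing and auctions.
\newblock In {\em 43rd IEEE Symposium on Foundations of Computer Science}, pages 416--425, 2002.

\end{thebibliography}

\end{document}
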